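\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{Evolution Copes with Weights: Weight-Independent Ratios for Hereditary General Cover and Connected Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known approximation ratio of the evolutionary algorithm GSEMO on non-submodular general cover problems grows linearly with the spread of the weights. We remove this dependence for \emph{hereditary} instances by using a fitness that measures the missing utility at all weight thresholds at once. In such an instance, a set that can be improved within a given superset can be improved there by at most $r$ elements, with average profit at least $\delta$. Moreover, for each missing element of an optimal solution, submodularity fails by at most $p$ and the missing utility is at most $d$. For arbitrary positive weights on $n$ elements, GSEMO finds a feasible solution of ratio $(1+\varepsilon)\rho$, where $\rho=1+p/\delta+\ln((d-p)/\delta)$, in expected $O(\rho n^{r+5}/\varepsilon^2)$ iterations. No algorithm making polynomially many value queries achieves a smaller constant than $\rho$ on this class, even with unit weights.

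For the minimum \emph{weight} connected dominating set problem in graphs of maximum degree $\Delta\ge3$, a spanning tree fitness gives GSEMO the ratio $2+\ln\Delta$ in expected polynomial time. This equals its known ratio for unit weights, and asymptotically improves the ratios $(1.35+\varepsilon)\ln n$ and $2H(\Delta)$ of published problem-specific algorithms. With the fitness used previously, GSEMO can remain at ratio $\Omega(n^{1/16})$ for $2^{\Omega(n^{1/16})}$ iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many approximation guarantees for evolutionary algorithms are proved by showing that the population keeps up with a greedy algorithm. Zhang, Zhu, Tang, Ran, Du and Zhang \cite{ZZ} carried this method beyond submodular functions. They studied the global simple evolutionary multi-objective optimizer (GSEMO) on the following problem.

\begin{definition}[minimum general cover problem (MinGC)]
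We are given a set $X$ of $n$ elements, positive weights $w$, and a nondecreasing utility function $g:2^X\to\mathbb R$ with $0=g(\emptyset)<g(X)$. A set $C$ is \emph{feasible} if $g(C)=g(X)$. We seek a feasible set of minimum weight $w(C)=\sum_{v\in C}w(v)$.
\end{definition}

We write $f(A)=g(X)-g(A)$ for the \emph{deficit} of $A$, and $g(U\mid A)=g(A\cup U)-g(A)$ for the \emph{profit} of $U$ over $A$. The optimal weight is $\opt$, and $A+v$ means $A\cup\{v\}$.

The analysis in \cite{ZZ} assumes that every infeasible set can be improved by one element, and that submodularity fails by at most an additive constant $p$ along some ordering of an optimal solution. With weights in $[1,w_{\max}]$ and smallest positive profit $\delta$, it gives the greedy algorithm the ratio
\begin{equation}\label{eq:old}
(p+1)\frac{w_{\max}}{\delta}+\ln\frac{g(X)-p\cdot\opt}{\opt},
\end{equation}
and GSEMO nearly the same. For the minimum connected dominating set (CDS) problem with unit weights, this is at most $2+\ln\Delta$, where $\Delta$ is the maximum degree. For general weights, \eqref{eq:old} can be exponential in the input size. Zhu {\it et al.} \cite{Zhu} left open whether an evolutionary algorithm can handle the minimum weight CDS problem (MinWCDS). They pointed out that the known algorithms rely on spiders, which are large sets of vertices bought in one step, and that it is unclear how evolution could simulate them.

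We show that spiders need not be simulated. After a change of fitness, small mutations give a guarantee of the unit-weight form for all weights. The change applies to the following class.

\begin{definition}[hereditary instance]\label{def:her}
Let $r\ge1$ be an integer, and let $\delta>0$, $p\ge0$ and $d\ge p+\delta$. A MinGC instance is \emph{$(r,\delta,p,d)$-hereditary} if the following hold for some optimal solution $C^*$.
\begin{itemize}
\item[(i)] Whenever $A\subseteq B\subseteq X$ and $g(A)<g(B)$, there is a set $U\subseteq B\setminus A$ with $1\le|U|\le r$ and $g(U\mid A)\ge\delta|U|$.
\item[(ii)] $f(A)\le\sum_{v\in C^*\setminus A}\big(g(\{v\}\mid A)+p\big)$ for all $A\subseteq X$.
\item[(iii)] $f(A)\le d\,|C^*\setminus A|$ for all $A\subseteq X$.
\end{itemize}
For these parameters we put
\begin{equation}\label{eq:rho}
\rho=1+\frac p\delta+\ln\frac{d-p}{\delta}.
\end{equation}
\end{definition}

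Condition (ii) follows by summing the corresponding inequalities of \cite{ZZ}. Condition (iii) holds whenever no single element ever has profit above $d$. The new requirement is that (i) holds within every superset $B$, and not only within $X$. In return, we allow an improvement to use $r$ elements. Our results are as follows.

\begin{enumerate}
\item On hereditary instances with arbitrary positive weights, a greedy algorithm has ratio $\rho$, and GSEMO has ratio $(1+\varepsilon)\rho$ after an expected $O(\rho n^{r+5}/\varepsilon^2)$ iterations (Theorems \ref{thm:greedy} and \ref{thm:gsemo}). The fitness is computed from $w$ and values of $g$, without knowledge of $r,\delta,p,d$. The solution is exactly feasible, also when $g$ is real-valued.
\item For MinWCDS with $\Delta\ge3$, a greedy algorithm has ratio $2+\ln(\Delta-2)$, and GSEMO has ratio $2+\ln\Delta$ in expected polynomial time (Theorem \ref{thm:cds}). This answers the question of \cite{Zhu}.
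\item The value $\rho$ is optimal for hereditary instances in the value oracle model, already with unit weights (Theorem \ref{thm:oracle}). Thus weights do not change the best achievable ratio on this class.
\item With the fitness of \cite{ZZ}, GSEMO has ratio $\Omega(n^{1/16})$ on MinWCDS even after $2^{\Omega(n^{1/16})}$ iterations (Theorem \ref{thm:trap}). So a better analysis of that fitness could not give our result.
\end{enumerate}

\subsection{Related Works}

Wolsey \cite{Wolsey} analyzed the greedy algorithm for submodular cover. Evolutionary algorithms with logarithmic ratios for weighted set cover are due to Friedrich {\it et al.} \cite{Friedrich} and Yu {\it et al.} \cite{Yu}. Crawford \cite{Crawford} gave a bicriteria evolutionary algorithm for real-valued submodular cover. All these problems have $p=0$.

Greedy analysis with an additive error was developed for the unweighted CDS problem by Ruan {\it et al.} \cite{Ruan} and Du {\it et al.} \cite{Du}, and transferred to GSEMO in \cite{Zhu,ZZ}. For MinWCDS, Guha and Khuller \cite{GK} obtained the ratio $(1.35+\varepsilon)\ln n$ by extending the spiders of Klein and Ravi \cite{KR}. Zhou {\it et al.} \cite{Zhou} obtained $2H(\Delta+m-1)$ when every vertex outside the solution must be dominated $m$ times, where $H$ is the harmonic function. These are the best published bounds we know. Even with unit weights, it is NP-hard to achieve the ratio $\ln\Delta-c\ln\ln\Delta$, for some constant $c$ and all large $\Delta$ \cite{CC}. Hence the leading constant in our ratio is optimal unless P${}={}$NP.

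Several of our tools are classical. Our general fitness is the Lov\'asz extension \cite{Lovasz} of $A\mapsto f(X\setminus A)$, evaluated at the weights that have not yet been paid. Measuring progress by the cost of a spanning tree is the idea of Zelikovsky's relative greedy algorithm \cite{Zel}. The analysis of GSEMO uses the bin-tracking method of \cite{ZZ} and standard weight rounding. The oracle lower bound hides a random set, as in \cite{SF}.

Section \ref{sec:overview} describes GSEMO and the properties we require of a fitness. Section \ref{sec:main} contains the proofs and applications, and Section \ref{sec:concl} concludes.

\section{Overview of Algorithm Design and Analysis}\label{sec:overview}

\subsection{Overview of GSEMO}

GSEMO \cite{Giel} minimizes two objectives $(F,w)$ over subsets of $X$, which are encoded as bit strings and called individuals. A set $S'$ \emph{weakly dominates} $S$ if $F(S')\le F(S)$ and $w(S')\le w(S)$. It \emph{strictly dominates} $S$ if, in addition, one of these inequalities is strict. As in \cite{ZZ}, the population starts as $P=\{\emptyset\}$. An iteration has three steps.
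\begin{enumerate}
\item Choose $S\in P$ uniformly at random.
\item Obtain $S'$ from $S$ by flipping each bit independently with probability $1/n$.
\item Unless a member of $P$ strictly dominates $S'$, delete the members weakly dominated by $S'$ and insert $S'$.
\end{enumerate}
The population contains at most one individual for each value of either objective. Time is measured in iterations.

\subsection{Potentials Measured in Cost}

The factor $w_{\max}$ in \eqref{eq:old} has a simple source. Condition (ii) gives no information once the deficit falls to $p|C^*|$, and each remaining unit of deficit may then cost $w_{\max}/\delta$. We therefore look for a first objective that is measured in units of weight.

\begin{definition}\label{def:pot}
Fix positive weights $w$ and a feasible set $C^*$, and let $\omega=w(C^*)$. A nonincreasing function $F:2^X\to\mathbb R_{\ge0}$ that vanishes exactly on the feasible sets is an \emph{$(r,\delta,p,d)$-potential} for $(w,C^*)$ if the following hold.
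\begin{itemize}
\item[(P1)] If $F(S)>0$, there is a set $U\subseteq X\setminus S$ with $1\le|U|\le r$ and $F(S)-F(S\cup U)\ge\delta\,w(U)$.
\item[(P2)] $\sum_{v\in C^*\setminus S}\big(F(S)-F(S+v)\big)\ge F(S)-p\,\omega$ for all $S\subseteq X$.
\item[(P3)] $F(\emptyset)\le d\,\omega$.
\end{itemize}
\end{definition}

Here $C^*$ need not be optimal, which will allow us to round the weights. Our general construction is the \emph{layered deficit}
\begin{equation}\label{eq:layer}
F_w(S)=\int_0^\infty f(S\cup X_\alpha)\,\mathrm d\alpha,
\qquad X_\alpha=\{v\in X: w(v)\le\alpha\}.
\end{equation}
At level $\alpha$, all elements of weight at most $\alpha$ are treated as present. An expensive element is thus credited at once with the profit it could make together with cheaper ones, and these can be acquired later in small steps. The integrand is a step function, so $F_w(S)$ can be computed from at most $n+1$ values of $g$.

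Both algorithms are analyzed through the functions
\[
\theta(x)=\max\{\delta,\,x-p\},\qquad \Lambda(x)=\int_0^x\frac{\mathrm dy}{\theta(y)}.
\]
Since $d\ge p+\delta$, we have $\Lambda(d)=\rho$. Given a potential $F$, put
\[
\Psi(S)=\omega\,\Lambda\big(F(S)/\omega\big).
\]
This is a budget for completing $S$. It vanishes exactly on the feasible sets, and (P3) gives $\Psi(\emptyset)\le\rho\,\omega$.

\section{Solving Weighted MinGC}\label{sec:main}

\subsection{Greedy Algorithm}

Conditions (i)--(iii) do not mention the weights. The next lemma converts them into weighted statements with the same parameters.

\begin{lemma}\label{lem:layer}
Suppose that (i)--(iii) hold for a feasible set $C^*$. Then, for every positive weight function $w$, the layered deficit $F_w$ is an $(r,\delta,p,d)$-potential for $(w,C^*)$.
\end{lemma}

\begin{proof}
The function $F_w$ is nonnegative and nonincreasing because $f$ is. Since $X_\alpha=\emptyset$ for small $\alpha>0$, we have $F_w(S)=0$ if and only if $f(S)=0$. We shall use the identity
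\begin{equation}\label{eq:cake}
\int_0^\infty|C^*\setminus X_\alpha|\,\mathrm d\alpha=w(C^*)=\omega.
\end{equation}

Condition (ii) for $A=S\cup X_\alpha$ gives
\[
f(S\cup X_\alpha)\le\sum_{v\in C^*\setminus S}\Big(f(S\cup X_\alpha)-f\big((S+v)\cup X_\alpha\big)\Big)+p\,|C^*\setminus X_\alpha|.
\]
Integrating over $\alpha$ and using \eqref{eq:cake} proves (P2). In the same way, integrating (iii) for $A=X_\alpha$ proves (P3).

For (P1), let $S$ be infeasible, and let $\alpha^*$ be the smallest element weight with $g(S\cup X_{\alpha^*})>g(S)$. Condition (i) with $A=S$ and $B=S\cup X_{\alpha^*}$ gives a set $U\subseteq X_{\alpha^*}\setminus S$ with $1\le|U|\le r$ and $g(U\mid S)\ge\delta|U|$. For $\alpha<\alpha^*$, the choice of $\alpha^*$ gives $f(S\cup X_\alpha)=f(S)$, whereas
\[
f(S\cup U\cup X_\alpha)\le f(S\cup U)\le f(S)-\delta|U|.
\]
Adding $U$ does not increase the integrand at any other level. Hence
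\[
F_w(S)-F_w(S\cup U)\ge\delta|U|\alpha^*\ge\delta\,w(U).\qedhere
\]
\end{proof}

A \emph{greedy move} at $S$ is a set $U\subseteq X\setminus S$ with $1\le|U|\le r$ that maximizes $\big(F(S)-F(S\cup U)\big)/w(U)$. Algorithm {\sc Greedy} starts from $\emptyset$ and adds greedy moves until $F$ vanishes.

\begin{lemma}\label{lem:step}
Let $F$ be an $(r,\delta,p,d)$-potential. Every greedy move $U$ at an infeasible set $S$ satisfies
\[
w(U)\le\Psi(S)-\Psi(S\cup U).
\]
Consequently, {\sc Greedy} returns a feasible set of weight at most $\rho\,\omega$.
\end{lemma}

\begin{proof}
Let $x=F(S)/\omega$ and $x'=F(S\cup U)/\omega$. By (P1), a greedy move lowers $F$ by at least $\delta$ per unit of weight. The elements of $C^*\setminus S$ have total weight at most $\omega$, so by (P2) one of them lowers $F$ by at least $x-p$ per unit of weight. Since $\theta$ is nondecreasing, we obtain
\[
w(U)\le\frac{\omega(x-x')}{\theta(x)}\le\omega\int_{x'}^x\frac{\mathrm dy}{\theta(y)}=\Psi(S)-\Psi(S\cup U).
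\]
Summing over all moves bounds the final weight by $\Psi(\emptyset)\le\rho\,\omega$.
\end{proof}

There are at most $n$ moves, so the two lemmas give the following result.

\begin{theorem}\label{thm:greedy}
On an $(r,\delta,p,d)$-hereditary instance with arbitrary positive weights, {\sc Greedy} with the layered deficit has approximation ratio at most $\rho$. It uses $O(n^{r+2})$ evaluations of $g$.
\end{theorem}

\subsection{GSEMO on Weighted MinGC}

We first treat integer weights.

\begin{lemma}\label{lem:track}
Let the weights be positive integers, and let $F$ be an $(r,\delta,p,d)$-potential. The expected time until GSEMO with objectives $(F,w)$ holds a feasible set of weight at most $\rho\,\omega$ is at most
\[
en^r\big(w(X)+1\big)\lceil\rho\,\omega\rceil.
\]
If $F$ is integer-valued, it is also at most $en^r\big(F(\emptyset)+1\big)F(\emptyset)$. From then on, the population always contains such a set.
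\end{lemma}

\begin{proof}
Call $S$ \emph{good} if $w(S)+\Psi(S)\le\rho\,\omega$. Put every good member $S$ of the population in the bin with index $\lceil\Psi(S)\rceil$, and let $I$ be the smallest index of a nonempty bin. The empty set is good, so initially $I\le\lceil\rho\,\omega\rceil$. If $I=0$, the population contains a feasible set of weight at most $\rho\,\omega$.

\textbf{Claim 1.} After a good set $S$ has been generated, $I\le\lceil\Psi(S)\rceil$ holds forever.

By the update rule and transitivity, the population always contains a set that weakly dominates $S$. Since $\Psi$ increases with $F$, this set is good and its budget is at most $\Psi(S)$. Claim 1 follows. In particular, $I$ never increases.

\textbf{Claim 2.} If $I>0$, then an iteration decreases $I$ with probability at least $1/(en^r|P|)$.

Take $S$ in bin $I$ and a greedy move $U$ at $S$. By Lemma \ref{lem:step}, the set $S\cup U$ is good, and
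$\Psi(S\cup U)\le\Psi(S)-w(U)\le\Psi(S)-1$. It is generated with probability at least
\[
\frac1{|P|}\,n^{-|U|}\Big(1-\frac1n\Big)^{n-|U|}\ge\frac1{en^r|P|}.
\]
Claim 2 now follows from Claim 1.

Since $|P|\le w(X)+1$, the first bound follows. If $F$ is integer-valued, then $|P|\le F(\emptyset)+1$. A greedy move lowers $F$ by at least one, so the same argument with bins indexed by $F$ gives the second bound.
\end{proof}

For general weights, let $\lambda$ be the smallest $\alpha$ for which $X_\alpha$ is feasible. Every feasible set has an element of weight at least $\lambda$, and $w(X_\lambda)\le n\lambda$. Thus $\lambda\le\opt\le n\lambda$. For $0<\varepsilon\le1$, define
\begin{equation}\label{eq:round}
\widehat w(v)=\left\lceil\frac{n\,w(v)}{\varepsilon\lambda}\right\rceil.
\end{equation}
If $C^*$ is optimal for $w$ and $\widehat w(S)\le\rho\,\widehat w(C^*)$, then
\begin{equation}\label{eq:loss}
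w(S)\le\frac{\varepsilon\lambda}{n}\,\widehat w(S)\le\rho\,(\opt+\varepsilon\lambda)\le(1+\varepsilon)\rho\cdot\opt.
\end{equation}

\begin{theorem}\label{thm:gsemo}
Consider an $(r,\delta,p,d)$-hereditary instance with arbitrary positive weights, and let $0<\varepsilon\le1$. Discard the elements heavier than $n\lambda$, and run GSEMO with objectives $(F_{\widehat w},\widehat w)$. It finds a feasible solution of weight at most $(1+\varepsilon)\rho\cdot\opt$ in expected time $O(\rho n^{r+5}/\varepsilon^2)$. If $g$ is integer-valued, the expected time is also $O(g(X)^2n^{r+2}/\varepsilon^2)$.
\end{theorem}

\begin{proof}
No element of $C^*$ is discarded, so (i)--(iii) hold on the remaining ground set. By Lemma \ref{lem:layer}, $F_{\widehat w}$ is a potential for $(\widehat w,C^*)$. The remaining elements have total rounded weight at most $2n^3/\varepsilon$, and $\widehat w(C^*)\le2n^2/\varepsilon$. Lemma \ref{lem:track} and \eqref{eq:loss} give the first statement.

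If $g$ is integer-valued, then so is $F_{\widehat w}$. Every element of the feasible set $X_\lambda$ has rounded weight at most $\lceil n/\varepsilon\rceil$. The integrand of $F_{\widehat w}$ therefore vanishes from that level on, and $F_{\widehat w}(\emptyset)\le g(X)\lceil n/\varepsilon\rceil$. Now apply the second bound of Lemma \ref{lem:track}.
\end{proof}

\subsection{GSEMO on MinWCDS}

Let $G=(V,E)$ be a connected graph with $n$ vertices and maximum degree $\Delta\ge3$. A set $S$ is a CDS if $G[S]$ is connected and every vertex outside $S$ has a neighbor in $S$. Equivalently, $S$ contains all non-leaf vertices of some spanning tree.

The layered deficit already gives the ratio $\ln\Delta+O(1)$ for MinWCDS, as shown in Section \ref{sec:disc}. A potential designed for this problem gives a better additive constant. Define
\begin{equation}\label{eq:tree}
\Gamma_w(S)=\min_T\sum_{v\notin S}w(v)\big(\deg_T(v)-1\big),
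\end{equation}
where $T$ ranges over the spanning trees of $G$.

Let $w_S$ be zero on $S$ and equal to $w$ elsewhere. Give each edge $uv$ the length $\ell_S(uv)=w_S(u)+w_S(v)$, and let $M(S)$ be the length of a minimum spanning tree. Then
\begin{equation}\label{eq:mst}
\Gamma_w(S)=M(S)-w_S(V),
\end{equation}
so $\Gamma_w$ is easy to evaluate. For $E'\subseteq E$, let $\kappa(E')$ be the number of components of $(V,E')$. By Kruskal's algorithm,
\begin{equation}\label{eq:kruskal}
M(S)=\int_0^\infty\Big(\kappa\big(\{e:\ell_S(e)\le\alpha\}\big)-1\Big)\,\mathrm d\alpha.
\end{equation}

\begin{remark}\label{rem:unit}
Let $c(S)$ be the number of components of $G[S]$. Let $q(S)$ be the number of components of the spanning subgraph formed by the edges with an end in $S$. For unit weights, \eqref{eq:mst} and \eqref{eq:kruskal} give $\Gamma_w(S)=c(S)+q(S)-2$. This is exactly the first objective used for the unweighted problem in \cite{ZZ}.
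\end{remark}

\begin{lemma}\label{lem:tree}
For all positive weights $w$ and every CDS $C^*$, the function $\Gamma_w$ is a $(1,1,1,\Delta-1)$-potential for $(w,C^*)$.
\end{lemma}

\begin{proof}
All terms in \eqref{eq:tree} are nonnegative. Hence $\Gamma_w$ is nonnegative and nonincreasing, and it vanishes exactly on the connected dominating sets. If $\Gamma_w(S)>0$, a minimizing tree has a non-leaf vertex $v\notin S$. Adding $v$ lowers $\Gamma_w$ by at least $w(v)$, which proves (P1).

Choose a spanning tree $T^*$ whose non-leaf vertices lie in $C^*$. Substituting $T^*$ in \eqref{eq:tree} proves (P3).

For (P2), root $T^*$ at a vertex of $C^*$, so that every parent lies in $C^*$. Fix $S$ and $\alpha\ge0$. Put $E^\alpha=\{e:\ell_S(e)\le\alpha\}$ and, for $u\in C^*$,
\[
E_u^\alpha=\{uv: v\text{ is a child of }u\text{ in }T^*\text{ and }w_S(v)\le\alpha\}.
\]
The union of the sets $E_u^\alpha$ omits an edge of $T^*$ only if its child end $v$ has $w_S(v)>\alpha$. The rank function $n-\kappa$ of the graphic matroid is submodular, so
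\begin{align*}
\sum_{u\in C^*}\big(\kappa(E^\alpha)-\kappa(E^\alpha\cup E_u^\alpha)\big)
&\ge\kappa(E^\alpha)-\kappa\Big(E^\alpha\cup\bigcup_{u\in C^*}E_u^\alpha\Big)\\
&\ge\kappa(E^\alpha)-1-|\{v:w_S(v)>\alpha\}|.
\end{align*}
Every edge of $E^\alpha\cup E_u^\alpha$ has $\ell_{S+u}$-length at most $\alpha$. Integrating over $\alpha$ and using \eqref{eq:kruskal}, we get
\[
\sum_{u\in C^*\setminus S}\big(M(S)-M(S+u)\big)\ge M(S)-w_S(V)=\Gamma_w(S).
\]
For $u\notin S$, equation \eqref{eq:mst} gives
\[
\Gamma_w(S)-\Gamma_w(S+u)=M(S)-M(S+u)-w(u).
\]
Summing over $u\in C^*\setminus S$ proves (P2) with $p=1$.
\end{proof}

Potentials can be added, so we may impose a further submodular constraint.

\begin{theorem}\label{thm:cds}
Let $G$ be a connected graph with $\Delta\ge3$ and arbitrary positive vertex weights. Let $h$ be a nondecreasing integer-valued submodular function on $V$ with $h(\emptyset)=0$, and put $d_h=\max_vh(\{v\})$. Consider the problem of finding a minimum weight CDS $C$ with $h(C)=h(V)$. With the potential defined below, {\sc Greedy} has ratio at most
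\[
\rho=2+\ln(\Delta-2+d_h),
\]
and, for $0<\varepsilon\le1$, GSEMO reaches the ratio $(1+\varepsilon)\rho$ in expected time $O\big(n^3(n+h(V))^2/\varepsilon^2\big)$.

In particular, for MinWCDS, {\sc Greedy} has ratio at most $2+\ln(\Delta-2)$, and GSEMO reaches the ratio $2+\ln\Delta$ in expected time $O(n^5\Delta^2\log^2\Delta)$.
\end{theorem}

\begin{proof}
Let $C^*$ be optimal. By submodularity and integrality, $h$ satisfies (i)--(iii) with $r=\delta=1$, $p=0$ and $d=d_h$. Let $F^h_w$ be its layered deficit, and use the function $\Gamma_w+F^h_w$.

By Lemmas \ref{lem:layer} and \ref{lem:tree}, this is a $(1,1,1,\Delta-1+d_h)$-potential. Indeed, the inequalities (P2) and (P3) add. For (P1), take the move supplied by a positive summand, and note that the other summand does not increase. Lemma \ref{lem:step} now gives the ratio of {\sc Greedy}.

For GSEMO, use the objectives $(\Gamma_{\widehat w}+F^h_{\widehat w},\widehat w)$ with the rounded weights \eqref{eq:round}. The first objective is integer-valued. Some spanning tree $T$ has all its non-leaf vertices in $X_\lambda$, and $\sum_v(\deg_T(v)-1)=n-2$. Thus the first objective is at most $(n-2+h(V))\lceil n/\varepsilon\rceil$ at the empty set. Lemma \ref{lem:track} and \eqref{eq:loss} give the stated time and ratio.

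For MinWCDS, take $h\equiv0$ and $\varepsilon=2/(\Delta\rho)$. Then
\[
(1+\varepsilon)\rho=2+\ln(\Delta-2)+2/\Delta\le2+\ln\Delta.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

We first show that \eqref{eq:rho} cannot be improved by an algorithm that accesses $g$ only through its values.

\begin{theorem}\label{thm:oracle}
Fix $\delta>0$, $p\ge0$, $d\ge p+\delta$ and $\varepsilon>0$. No randomized algorithm that makes at most $2^{n^{1/6}}$ value queries finds a $(\rho-\varepsilon)$-approximate solution with probability at least $1/2$ on every $(1,\delta,p,d)$-hereditary instance with unit weights.
\end{theorem}

\begin{proof}
We may assume that $\rho>1$. Let $s$ be a large integer, $t=\lceil\sqrt s\rceil$ and $n=s^3$. Define
\[
a_0=ds,\qquad a_{j+1}=a_j-\theta(a_j/s).
\]
The decrements are at least $\delta$ and nonincreasing, so the sequence is convex. Let $J$ be the first index with $a_J<\delta$. Then $J\le ds/\delta$ and $a_J\ge0$.

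\textbf{Claim 1.} $J\ge(s-1)\rho-1$.

Since $\theta$ is $1$-Lipschitz, $\theta(a_{j+1}/s)\ge(1-1/s)\,\theta(a_j/s)$. Therefore, for $j<J$,
\[
\Lambda(a_j/s)-\Lambda(a_{j+1}/s)\le\frac{\theta(a_j/s)}{s\,\theta(a_{j+1}/s)}\le\frac1{s-1}.
\]
Claim 1 follows from $\Lambda(a_0/s)=\rho$ and $\Lambda(a_J/s)\le1/s$.

For large $s$ we thus have $J>s+t$, and $b=a_{s+t}/s$ is positive. For a set $R\subseteq X$ of size $s+t$, define
\[
z(A)=a_{|A|}-b\max\{0,|A\cap R|-t\},\qquad
f(A)=\begin{cases}z(A)&\text{if }z(A)\ge\delta,\\0&\text{otherwise,}\end{cases}
\]
and let $g=ds-f$. This utility is nondecreasing, and $g(\emptyset)=0$.

\textbf{Claim 2.} The set $R$ is optimal, and (i)--(iii) hold with $r=1$ and $C^*=R$.

We have $z(R)=0$, while $|A|<s+t$ implies $z(A)\ge a_{s+t-1}-b(s-1)\ge\delta$. So $R$ is optimal. It suffices to check the conditions when $f(A)>0$. In this case, for $v\notin A$,
\begin{equation}\label{eq:gain}
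g(\{v\}\mid A)\ge\min\{f(A),\,z(A)-z(A+v)\}\ge\delta,
\end{equation}
which proves (i). Put $i=|A\cap R|$ and $m=|R\setminus A|=s+t-i\ge1$.

Suppose that $i<t$. Then $m>s$ and $f(A)=a_{|A|}\le ds$, which gives (iii). By \eqref{eq:gain}, each $v\in R\setminus A$ has profit at least $f(A)/s-p$, which gives (ii).

Suppose that $i\ge t$. Adding the elements of $R\setminus A$ in any order lowers $z$ by nonincreasing amounts and ends at a value of at most zero. Each of these elements therefore has profit at least $f(A)/m$ over $A$, which gives (ii). Moreover, $f(A)\le a_i-b(i-t)$. The right side is convex in $i$ for $t\le i\le s+t$, is at most $ds$ at $i=t$, and is zero at $i=s+t$. Hence it is at most $dm$. This gives (iii) and proves Claim 2.

Now choose $R$ uniformly at random. Let $f_0(A)$ equal $a_{|A|}$ for $|A|<J$ and zero otherwise. Then $f(A)\ne f_0(A)$ requires $|A|<J$ and $|A\cap R|>t$. For fixed $A$ and large $s$, this has probability at most
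\[
\big(J(s+t)/n\big)^{t+1}\le4^{-t}.
\]
Fix the random choices of the algorithm, answer its at most $2^t$ queries according to $f_0$, and count its output as one more query. With probability $1-o(1)$ over $R$, all these answers agree with $f$. The output is then infeasible or has at least $J$ elements. Since $J/(s+t)\ge\rho-o(1)$ by Claim 1, averaging gives a set $R$ on which the algorithm succeeds with probability $o(1)$.
\end{proof}

\begin{remark}
It is not enough to require (i) only for $B=X$. Take $2s^2$ elements of weight one, a random $s$-subset $R$ of them, and one further element $u$ of weight $s^2$. Let $f(A)=0$ if $u\in A$, $R\subseteq A$ or $|A|>s^2$, and let $f(A)=1$ otherwise. The element $u$ improves every infeasible set by one, and (ii) and (iii) hold with $p=1$ and $d=2$. A fixed set of size at most $s^2$ contains $R$ with probability at most $2^{-s}$. As above, polynomially many queries cannot give a ratio below $s=\Theta(\sqrt n)$.
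\end{remark}

Next we show that the fitness of Remark \ref{rem:unit} fails on MinWCDS itself.

\begin{theorem}\label{thm:trap}
There is an infinite family of MinWCDS instances, with a parameter $t=\Theta(n^{1/16})$, on which the following holds with probability $1-o(1)$. GSEMO with objectives $(c+q-2,\,w)$, started from $\{\emptyset\}$, generates no CDS of weight at most $(t-1)\opt$ in its first $2^t$ iterations.
\end{theorem}

\begin{proof}
For a large integer $t$, put $k=t^2$, $N=k^6$ and $L=k^2+3k+1$. The graph consists of the following $4k+3$ cliques.
\begin{center}
\begin{tabular}{lll}
Cliques & Size & Weight of each vertex\\\hline
$T_0,\dots,T_k$ & $N$ & $1$\\
$Z_1,\dots,Z_k$ & $N$ & $L$\\
$Q_0,\dots,Q_k$ & $4kN$ & $(k+1)L$\\
$\{v_1\},\dots,\{v_k\}$ & $1$ & $k+2$\\
$\{u\}$ & $1$ & $tL$
\end{tabular}
\end{center}
Join $Q_i$ completely to $T_i$ for every $i$. For $i\ge1$, completely join consecutive cliques in the sequence $T_0,Z_i,T_i,\{v_i\},\{u\},T_0$. Then $n=\Theta(k^8)$. Call $u,v_1,\dots,v_k$ \emph{special}. The special vertices together with one vertex from each $T_i$ form a CDS, so $\opt\le(t+1)L$.

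Write $\varphi=c+q$. The value $\varphi(S)$ is the number of vertices neither in $S$ nor adjacent to $S$, plus an integer between $0$ and $2(4k+3)$. These vertices form a union of listed cliques. Thus $\varphi$ takes $O(k^3)$ values, and $|P|=O(k^3)$.

For $0\le j\le k+1$, a set of \emph{stage $j$} consists of one vertex from each of $j$ distinct cliques $T_i$. For $0\le j\le k$, a set of \emph{stage $k+1+j$} consists of a set of stage $k+1$ and one vertex from each of $j$ distinct cliques $Z_i$. The latter set has weight $k+1+jL$ and $\varphi$-value $k+2-j$.

\textbf{Claim 1.} Let $S$ contain at most $t$ special vertices.
\begin{itemize}
\item[(a)] If $S$ weakly dominates a set of some stage, then $S$ is of that stage.
\item[(b)] If $S$ contains a special vertex, then the sets of some stage $j\ge k+1$ strictly dominate $S$.
\end{itemize}

Suppose first that $S$ weakly dominates a set of stage $j\le k+1$. Its weight forces $S$ to consist of at most $j$ vertices from the cliques $T_i$. If $S$ met fewer than $j$ of them, then $\varphi(S)\ge(k+2-j)4kN$. But a set of stage $j$ has value at most
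\[
(k+1-j)4kN+(2k+1)N+9k+7,
\]
which is smaller. This proves (a) for these stages.

For the remaining assertions, there are three cases. If $S$ meets some $Q_i$, then stage $2k+1$ strictly dominates $S$, and $S$ is heavier than every stage. If $S$ avoids all $Q_i$ and misses some $T_i$, then $\varphi(S)\ge4kN$. Such a set weakly dominates no stage from $k+1$ on, and stage $k+1$ strictly dominates it if it contains a special vertex.

In the last case, $S$ avoids all $Q_i$ and meets all $T_i$. Let $z$ be the number of cliques $Z_i$ that it meets. Let $y$ be the number of vertices $v_i$ in $S$ if $u\in S$, and let $y=0$ otherwise. For all but at most $z+y$ indices $i\ge1$, the set $S\cap(T_i\cup\{v_i\})$ is a component of $G[S]$. Since $y<t$, we have
\[
\varphi(S)\ge k+2-\min\{k,z+y\},\qquad w(S)\ge k+1+(z+y)L.
\]
Equality in the second inequality requires that $S$ has no special vertex and is of stage $k+1+z$. Both (a) and (b) follow, and Claim 1 is proved.

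\textbf{Claim 2.} With probability $1-O(1/k)$, the population contains all stages before any special bit is flipped.

Let $\tau$ be the first time at which either event occurs. Before then, Claim 1(a) shows that a generated stage is accepted and remains represented. The next stage is generated from the highest present one with probability at least $N/(en|P|)=\Omega(k^{-5})$. Hence $\mathbb E[\tau]=O(k^6)$. Independently of the past, an iteration flips a special bit with probability at most $(k+1)/n$. The probability of such a flip by time $\tau$ is therefore at most $\mathbb E[\tau](k+1)/n=O(1/k)$. This proves Claim 2.

A mutation flips more than $t$ special bits with probability at most $((k+1)/n)^{t+1}\le4^{-t}$. So, with probability $1-o(1)$, the event of Claim 2 occurs and none of the first $2^t$ mutations flips that many special bits. By induction, Claim 1 then shows that during these iterations no stage is lost and no set with a special vertex is accepted. Every generated set thus has at most $t$ special vertices. By Claim 1(a) for stage $2k+1$, every generated CDS has weight at least
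\[
k+1+kL>(t-1)(t+1)L\ge(t-1)\opt.\qedhere
\]
\end{proof}

\subsection{Further Discussion}\label{sec:disc}

We give four applications. The weights are arbitrary in all of them, and GSEMO attains each stated ratio up to a factor $1+\varepsilon$.

\emph{Real-valued submodular cover.} If $g$ is submodular, Definition \ref{def:her} holds with $r=1$, $p=0$, $d=\max_vg(\{v\})$ and $\delta$ equal to the smallest positive profit of an element. Then $\rho=1+\ln(d/\delta)$, a ratio known for the greedy algorithm \cite{Wolsey}. By Theorem \ref{thm:gsemo}, GSEMO needs time polynomial in $n$, $1/\varepsilon$ and $\log(d/\delta)$. The time bound in \cite{ZZ} is quadratic in $g(X)/\delta$, and that result allows an additive violation of the constraint.

\emph{Connected domination as a hereditary instance.} Call the components of $G[A]$ and the vertices not dominated by $A$ the \emph{pieces} of $A$, and let $f(A)$ be their number minus one. Adding $v\notin A$ replaces the pieces that meet its closed neighborhood by one piece. There are between $1$ and $\Delta+1$ such pieces, so $f$ is nonincreasing and (iii) holds with $d=\Delta$. Order $C^*$ so that every prefix is connected. After a prefix is added to $A$, every piece except the one containing that prefix is a piece of $A$. The profit of the next vertex thus exceeds its profit over $A$ by at most one, and summing gives (ii) with $p=1$.

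To check (i), suppose that no vertex of $B\setminus A$ has positive profit over $A$. Then the closed neighborhood of each such vertex meets exactly one piece. If two adjacent vertices of $B\setminus A$ meet different pieces, they have profit one together. Otherwise, adding $B\setminus A$ merges no pieces, and $f(B)=f(A)$. Hence we may take $r=2$ and $\delta=1/2$, and the general theorems give $\rho=3+\ln(2\Delta-2)$.

\emph{Connected domination with further requirements.} In the minimum weight $(1,m)$-CDS problem, every vertex outside the CDS needs $m$ neighbors in it. The function
\[
h(A)=mn-\sum_{v\notin A}\max\{0,\,m-|N(v)\cap A|\}
\]
is nondecreasing and submodular \cite[Lemma 3.1]{Zhou}, and $d_h\le\Delta+m$. Theorem \ref{thm:cds} gives the ratio $2+\ln(2\Delta+m-2)$, which halves the leading constant of \cite{Zhou}. If $h(A)$ instead counts the edges with an end in $A$, we get the ratio $2+\ln(2\Delta-2)$ for minimum weight connected vertex cover.

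\emph{Covering by induced edges.} Let the edges of a graph carry a matroid, and let $g(A)$ be the rank of the edges induced by $A$. For a partition matroid, this asks for a cheapest vertex set that induces an edge of every color. Suppose that every vertex set $K$ induces at most $a|K|$ edges. If $g(B)>g(A)$, then one edge induced by $B$ raises the rank, so (i) holds with $r=2$ and $\delta=1/2$. Each new edge induced by $A\cup C^*$ either joins $A$ to a vertex of $C^*\setminus A$ or lies inside $C^*\setminus A$. Submodularity of the rank therefore gives (ii) with $p=a$, and (iii) holds with $d=\Delta+a$. The ratio is $1+2a+\ln(2\Delta)$.

\section{Conclusion}\label{sec:concl}

For hereditary general cover problems, the layered deficit turns assumptions that do not mention weights into a guarantee that does not depend on them. For fixed $r$, $\delta$, $p$ and $d$, GSEMO comes arbitrarily close to the best ratio obtainable with polynomially many value queries. For connected domination, the spanning tree potential extends the known unweighted fitness and keeps the ratio $2+\ln\Delta$ for all weights.

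Two questions remain. Our running time bounds are polynomials of high degree, and we do not know how far they can be lowered. Also, both of our potentials use the weights, while Theorem \ref{thm:trap} rules out only one weight-independent fitness. We do not know whether some first objective that ignores the weights gives GSEMO a logarithmic ratio for MinWCDS.

\end{document}
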